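\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{objective}{Objective}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\setS}{\mathcal{S}}
\newcommand{\setF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\im}{\mathrm{j}}
\newcommand{\vc}{v_{\mathrm{crit}}}

\begin{document}

\title{An Exact Passivation Criterion and Storage Bounds for DC Microgrids with Non-Monotone Loads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study DC microgrids with resistive-inductive lines in which only some buses have a steady-state power supply, and in which the static Lipschitz loads are known only through lower bounds on their slopes. Malan et al.\ proved asymptotic stability provided that an equilibrium exists and that every cluster of buses satisfies a linear matrix inequality. For their averaged, unsaturated converter model, we replace both hypotheses with one static inequality between the line conductances and the slope bounds. If it holds, an explicit tuning of their decentralised controllers passivates the network and yields a globally exponentially stable equilibrium. If it fails, no controller meets the regulation objectives for all such loads. We then ask how much storage passivation requires at the unpowered buses. For passive linear dampers, the infimum of the total virtual capacitance equals an explicit integral $\Phi$. When storage is measured by charge swing per volt, linear dampers need at most $7\Phi/3$. Every well-posed passivating controller, even a nonlinear or centralised one, needs at least $\Phi/(9+\ln(T_{\max}/T_{\min}))$, where $T_{\max}$ and $T_{\min}$ are the extreme line time constants.
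\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{A}{load} that draws more current as its voltage falls removes damping from a DC network. A converter with its own power supply can restore this damping locally. At a bus without a supply, however, the converter can only act during transients. Slow disturbances must then be absorbed through the lines, and fast ones by whatever storage the bus has. This division of labour raises two questions: which networks can be stabilised at all, and how much storage is needed? We address both for the passivity-based design of Malan, Ferguson, Cucuzzella, Scherpen and Hohmann \cite{Malan}.

\paragraph*{Literature Review}
If every bus is powered, the buses can be passivated one at a time, either under restrictions on the loads \cite{Nahata} or by feeding back the voltage derivative \cite{Cucuzzella}. This is impossible at an unpowered bus with a non-monotone load \cite[Prop.~7]{Malan}. The buses are therefore grouped into clusters in \cite{Malan}. The main result there \cite[Thms.~9 and 11]{Malan} gives asymptotic stability if an equilibrium exists and each cluster satisfies a linear matrix inequality (LMI) that certifies output strict equilibrium-independent passivity (OS-EIP). It leaves open when gains satisfying the LMI exist. Its results on line changes assume a separation of time scales, and the storage is assessed by simulation.

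Static conditions related to ours are known from small-signal analysis. Belk et al.\ \cite{Belk} obtain local stability from a positive definite co-content Hessian and capacitors larger than $T_{\max}P/v^2$. Cavanagh et al.\ \cite{Cavanagh} certify stability by assigning low frequencies to the lines and high frequencies to shunt elements, an idea that we use throughout. Further decentralised frequency-domain conditions appear in \cite{Laib}. Closest to our criterion is the recent work of Sun et al.\ \cite{Sun}. For a linearised grid with purely resistive lines, they use the same grounded-Laplacian inequality and Schur complement as we do, and note its necessity under ideal voltage support. The inequality itself is thus not new. We show that it remains exact for global stability with dynamic lines, and that it is necessary whatever controller is used.

Dampers are usually sized for a single filter \cite{Erickson} or by numerical synthesis \cite{Zhang,Mayo}. Admittances that a lossy converter can emulate without a supply are studied in \cite{Ligeikis}. We are not aware of an exact formula for the storage needed to passivate a network, or of a network-wide lower bound that covers nonlinear controllers.

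\paragraph*{Main Contributions}
We keep the averaged, unsaturated model of \cite{Malan}. Our results are the following.
\begin{enumerate}
\item A static inequality that is necessary and sufficient for passivation by local linear controllers, and for global exponential stabilisation under all admissible loads (Theorem~\ref{thm:main}). The existence of the equilibrium is part of the conclusion.
\item An explicit tuning of the controllers of \cite{Malan} and its exact passivity index, obtained without an LMI or a separation of time scales (Theorem~\ref{thm:index}).
\item For consuming ZIP loads and setpoints below twice the critical voltage, a proof that the inequality holds whenever an operating point above the critical voltage exists (Corollary~\ref{cor:zip}).
\item The exact infimum $\Phi$ of the total virtual capacitance of passive linear dampers that passivate the network, with bounds that account for filter losses (Theorem~\ref{thm:linear}).
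\item A proof that $\Phi$ determines the charge swing needed by arbitrary well-posed passivating controllers, up to a factor that is logarithmic in $T_{\max}/T_{\min}$ and independent of the network size (Theorem~\ref{thm:any}).
\end{enumerate}

\paragraph*{Paper Organisation}
Section~\ref{sec:model} states the model and the objectives, and Section~\ref{sec:control} describes the controllers. Passivity and stability are treated in Section~\ref{sec:stab}, and storage in Section~\ref{sec:storage}. Section~\ref{sec:example} evaluates the results on the network of \cite{Malan}, and Section~\ref{sec:concl} concludes. The longest proof is in the Appendix.

\paragraph*{Notation and Preliminaries}
The symbols $\succ$ and $\succeq$ order symmetric matrices, whereas vector inequalities are entrywise. The vector of ones is $\one$ and the imaginary unit is $\im$. A hat marks an equilibrium value and a tilde the deviation from it. Rational functions have real coefficients, and their values at $\omega=\infty$ are limits.

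\begin{definition}[{OS-EIP, cf.\ \cite[Def.~3]{Malan}}]
A system with input $u$ and output $v$ is OS-EIP with index $\rho>0$ if, for every equilibrium, some $C^1$ function $H\ge0$ of the state vanishes there and satisfies $\dot H\le\tilde u^T\tilde v-\rho|\tilde v|^2$.
\end{definition}

We use three standard facts.

(F1) Let $M$ be symmetric with non-positive off-diagonal entries. Its least eigenvalue has an eigenvector $x\ge0$, and $x>0$ if $M$ is irreducible. Moreover, for any $x>0$,
\[
y^TMy=\sum_n\frac{(Mx)_n}{x_n}y_n^2-\sum_{n<m}M_{nm}x_nx_m\Big(\frac{y_n}{x_n}-\frac{y_m}{x_m}\Big)^2 .
\]
Hence $x>0$ and $Mx\ge0$ imply $M\succeq0$. If also $M$ is irreducible and $Mx\ne0$, then $M\succ0$.

(F2) Let $\dot z=Az+Bv$, with $A$ Hurwitz, have a linear output $p$ with transfer matrix $\Sigma$. Suppose that $\Sigma(\im\omega)+\Sigma(\im\omega)^*\succ2\rho I$ on $[0,\infty]$. Then there are $P\succ0$ and $\epsilon>0$ with $z^TP\dot z\le v^Tp-\rho|v|^2-\epsilon|z|^2$. This is the strict Kalman--Yakubovich--Popov lemma, which does not require minimality \cite{Rantzer}.

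(F3) If $K$ is proper, stable and rational with $K(0)=0$, then
\begin{equation}\label{eq:bode}
K'(0)=\frac2\pi\int_0^\infty\frac{\re K(\im\omega)}{\omega^2}\,d\omega .
\end{equation}
This resistance integral of Bode \cite{Bode} follows by applying Cauchy's theorem to $[K(s)-K'(0)s/(1+s)]/s^2$.

\section{Modelling and Problem Description}\label{sec:model}

\subsection{Network Model}
Consider a connected graph with incidence matrix $E$. Its buses are split into a non-empty set $\setS$ of powered \emph{voltage setting} buses, with setpoints $v_j^\star>0$, and a set $\setF$ of unpowered \emph{voltage following} buses, or followers. Subscripts $\mathrm s$ and $\mathrm f$ denote the corresponding subvectors and submatrices. As in \cite{Malan},
\begin{subequations}\label{eq:model}
\begin{align}
L_n\dot i_n&=-R_ni_n-v_n+v_{\mathrm V,n},\label{eq:filter}\\
C\dot v&=i+Ei_{\mathrm t}+Yv+u,\\
L_{\mathrm t}\dot i_{\mathrm t}&=-R_{\mathrm t}i_{\mathrm t}-E^Tv .
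\end{align}
\end{subequations}
Here $v$, $i$ and $i_{\mathrm t}$ collect the bus voltages, filter currents and line currents, and the converter voltage $v_{\mathrm V,n}\in\mathbb R$ is the control input. The constants $L_n,R_n$ are positive, the matrices $C,L_{\mathrm t},R_{\mathrm t}$ are positive diagonal, and $Y=\diag(Y_n)$ is real. We call \eqref{eq:model}, with port $(u,v)$, the \emph{network}. It may be a single cluster or the whole microgrid.

A load $i_{\mathrm L,n}\colon\mathbb R\to\mathbb R$ is \emph{admissible} if it is globally Lipschitz and $i_{\mathrm L,n}(v_n)+Y_nv_n$ is non-decreasing. The loads close the port through
\begin{equation}\label{eq:load}
u_n=-i_{\mathrm L,n}(v_n)-Y_nv_n .
\end{equation}
The main example is the ZIP load, which draws $Z_n^{-1}v_n+I_n+P_n/v_n$ for $v_n\ge\vc>0$ and continues as a linear resistor below $\vc$. If $Z_n^{-1},I_n,P_n\ge0$, it is admissible with $Y_n=P_n/\vc^2$.

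Line $l$ has conductance $g_l=1/R_{\mathrm t,l}$ and time constant $T_l=L_{\mathrm t,l}/R_{\mathrm t,l}$. The extreme values of $T_l$ are $T_{\min}$ and $T_{\max}$. The real part of the admittance matrix of the lines is the Laplacian
\begin{equation}
\Lap(\omega)=E\diag\Big(\frac{g_l}{1+\omega^2T_l^2}\Big)E^T,\qquad \Lap:=\Lap(0).
\end{equation}
Its principal submatrix on $\setF$ is $\Lap_{\mathrm f}(\omega)$, and $\Lap_{\mathrm f}\succ0$ by connectivity. Our criterion is
\begin{equation}\label{eq:crit}
\Lap_{\mathrm f}-Y_{\mathrm f}\succ0 .
\end{equation}

\subsection{Control Problem}
\begin{objective}\label{obj:1}
Decide when controllers exist that make the network OS-EIP and, for all admissible loads, keep the voltages bounded while $v_{\mathrm s}\to v^\star$ and $i_{\mathrm f}\to0$. Construct them whenever they exist.
\end{objective}
\begin{objective}\label{obj:2}
Find the least storage at the followers with which the network can be passivated.
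\end{objective}

\section{Bus Controllers}\label{sec:control}

We first fix a class of local linear controllers and then tune those of \cite{Malan} within it. A controller may use $v_n$, $i_n$ and $\dot v_n$. As in \cite{Malan}, the derivative is read from the current of the filter capacitor.

\subsection{Regular Controllers}
\begin{definition}
A local controller is \emph{regular} if, together with \eqref{eq:filter} and in suitable coordinates, it takes the form
\[
\dot z_n=A_nz_n+B_nv_n,\qquad -i_n=D_nz_n+\delta_nv_n+\zeta_n,
\]
where $A_n$ is Hurwitz and, with $K_n(s)=D_n(sI-A_n)^{-1}B_n+\delta_n$,
\begin{itemize}
\item $\dot\zeta_j=\gamma_j(v_j-v_j^\star)$ with $\gamma_j>0$ for $j\in\setS$,
\item $\zeta_k\equiv0$ and $K_k(0)=0$ for $k\in\setF$.
\end{itemize}
\end{definition}

Every equilibrium then has $v_{\mathrm s}=v^\star$ and $i_{\mathrm f}=0$. Any proper stable rational $K_n$, with $K_n(0)=0$ if $n\in\setF$, can be realised. Indeed, generate the reference $i_n^{\mathrm r}=-K_nv_n-\zeta_n$ in the controller and apply
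\[
v_{\mathrm V,n}=v_n+R_ni_n+L_n\tfrac{d}{dt}i_n^{\mathrm r}-\beta(i_n-i_n^{\mathrm r}),\qquad\beta>0 .
\]
The error $i_n-i_n^{\mathrm r}$ is then an autonomous stable mode.

\subsection{An Explicit Tuning}
Omitting the bus index, the setting and following controllers of \cite{Malan} are
\begin{align}
&\begin{cases}\dot\xi=\omega_v(v-v^\star),\\ v_{\mathrm V}=-\psi_v(v-v^\star)-\psi_ii-\xi-\delta L\dot v,\end{cases}\label{eq:set}\\
&\begin{cases}\dot\xi=\tau(\alpha v-\xi),\\ v_{\mathrm V}=-(\alpha-1)v-\beta i+\xi-\delta L\dot v .\end{cases}\label{eq:fol}
\end{align}
Put $\bar\psi=\psi_i+R$ and $\bar\beta=\beta+R$. In the states $(\xi,i+\delta v)$, the modes are $0,-\bar\psi/L$ and $-\tau,-\bar\beta/L$, respectively. The transfer functions from $v$ to $-i$ are
\begin{equation}\label{eq:adm}
\frac{\delta Ls^2+(\psi_v+1)s+\omega_v}{s(Ls+\bar\psi)},\qquad
\frac{s(\delta Ls+\delta L\tau+\alpha)}{(s+\tau)(Ls+\bar\beta)} .
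\end{equation}
Both controllers are therefore regular for all positive gains.

Now fix $T\ge T_{\max}$ and $\delta,\gamma>0$, and choose
\begin{equation}\label{eq:tune}
\begin{aligned}
\omega_v&=\gamma\bar\psi,&\psi_v&=\delta\bar\psi+\gamma L-1,\\
\tau&=1/T,&\alpha&=\delta(\bar\beta-L/T),
\end{aligned}
\end{equation}
with $\psi_i,\beta>0$ large enough that $\psi_v,\alpha>0$. The stable factors $Ls+\bar\psi$ and $Ls+\bar\beta$ cancel in \eqref{eq:adm}, which leaves
\begin{equation}\label{eq:tuned}
K_j(s)=\delta_j,\quad j\in\setS,\qquad K_k(s)=\frac{\delta_kTs}{1+Ts},\quad k\in\setF .
\end{equation}
Each follower thus emulates a series RC branch that is as slow as the slowest permitted line.

\section{Passive Clusters and Microgrid Stability}\label{sec:stab}

This section settles Objective~\ref{obj:1}. We compute the passivity index in Section~\ref{sec:index} and prove the main theorem in Section~\ref{sec:main}.

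\subsection{Exact Passivity Index}\label{sec:index}
For regular controllers, define
\begin{equation}
\Gamma(\omega)=\diag\big(\re K_n(\im\omega)\big)+\Lap(\omega)-Y
\end{equation}
and $\rho^\star=\min_{\omega\in[0,\infty]}\lambda_{\min}(\Gamma(\omega))$.

\begin{lemma}\label{lem:freq}
A network with regular controllers is OS-EIP if and only if $\rho^\star>0$. In that case $\rho^\star$ is the supremum of its indices.
\end{lemma}
\begin{proof}
We work in deviation variables and drop the tildes. Let $z$ stack the $z_n$ and $i_{\mathrm t}$. Then $\dot z=Az+Bv$ with $A$ Hurwitz, and
\begin{equation}\label{eq:err}
C\dot v=u-p-\zeta ,
\end{equation}
where the output $p$ of the $z$-system has the transfer matrix
\[
\Sigma(s)=\diag(K_n(s))+E(R_{\mathrm t}+sL_{\mathrm t})^{-1}E^T-Y .
\]
Since $\Sigma$ is symmetric, the Hermitian part of $\Sigma(\im\omega)$ is $\Gamma(\omega)$. For $\rho<\rho^\star$, take $P$ and $\epsilon$ from (F2) and set
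\[
H=\tfrac12v^TCv+\tfrac12z^TPz+\sum_{j\in\setS}\frac{\zeta_j^2}{2\gamma_j}.
\]
This function is positive definite and satisfies
\begin{equation}\label{eq:diss}
\dot H\le u^Tv-\rho|v|^2-\epsilon|z|^2 .
\end{equation}

Conversely, let the network be OS-EIP with index $\rho$, and fix a real vector $x$ and $0<\omega<\infty$. By \eqref{eq:err}, some input produces a periodic solution with $v=x\cos\omega t$. Integrating the dissipation inequality over one period gives $x^T\Gamma(\omega)x\ge\rho|x|^2$. By continuity, $\rho^\star\ge\rho$.
\end{proof}

For the tuning \eqref{eq:tune}, only the two extreme frequencies matter.

\begin{theorem}\label{thm:index}
Apply \eqref{eq:set} and \eqref{eq:fol} with the tuning \eqref{eq:tune}, and let $\Gamma_0=\Lap-Y+\diag(\delta_{\mathrm s},0)$. Then
\begin{equation}\label{eq:index}
\rho^\star=\min\Big\{\lambda_{\min}(\Gamma_0),\ \min_n(\delta_n-Y_n)\Big\}.
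\end{equation}
In particular, if \eqref{eq:crit} holds, the network is OS-EIP whenever
\begin{equation}\label{eq:gains}
\delta_n>\max\{Y_n,0\}\ \ \forall n,\qquad \delta_j>Y_j+\kappa\ \ \forall j\in\setS,
\end{equation}
where $\kappa=\lambda_{\max}\big(\Lap_{\mathrm{sf}}(\Lap_{\mathrm f}-Y_{\mathrm f})^{-1}\Lap_{\mathrm{fs}}-\Lap_{\mathrm s}\big)$.
\end{theorem}
\begin{proof}
Let $\theta=1/(1+\omega^2T^2)$. Then $\Lap(\omega)\succeq\theta\Lap$, and \eqref{eq:tuned} gives $\re K_k(\im\omega)=(1-\theta)\delta_k$ for $k\in\setF$. Hence
\[
\Gamma(\omega)\succeq\theta\,\Gamma_0+(1-\theta)\diag(\delta_n-Y_n),
\]
with equality at $\omega=0$ and at $\omega=\infty$. This proves \eqref{eq:index}. Under \eqref{eq:crit} and \eqref{eq:gains}, the $\setF$-block of $\Gamma_0$ and its Schur complement are positive definite, so $\rho^\star>0$.
\end{proof}

\begin{remark}
As long as all $T_l\le T$, the index \eqref{eq:index} depends on the lines only through $\Lap$, and it cannot decrease when $\Lap$ increases. For this tuning, the comparisons in \cite[Prop.~13, Cors.~14 and 15]{Malan} therefore hold without the separation of time scales in \cite[Assumption~2]{Malan}.
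\end{remark}

\subsection{Microgrid Stability}\label{sec:main}
We next show that passivity provides the equilibrium as well as its stability.

\begin{proposition}\label{prop:ges}
Let the network be OS-EIP with regular controllers. For all admissible loads, the closed loop \eqref{eq:model}, \eqref{eq:load} has a unique equilibrium, which is globally exponentially stable. If the loads vary with time and remain admissible with a common Lipschitz constant, any two solutions converge to each other exponentially.
\end{proposition}
\begin{proof}
Since $K_k(0)=0$, the $\setF$-block of $\Gamma(0)$ is $\Lap_{\mathrm f}-Y_{\mathrm f}$. Lemma~\ref{lem:freq} thus gives \eqref{eq:crit}. An equilibrium has $v_{\mathrm s}=v^\star$ and
\[
\Lap_{\mathrm f}v_{\mathrm f}+\Lap_{\mathrm{fs}}v^\star+i_{\mathrm L,\mathrm f}(v_{\mathrm f})=0 .
\]
By \eqref{eq:crit} and admissibility, the left side is the gradient of a strongly convex function. The equation therefore has exactly one solution. It determines $z$, and the current balance at the setting buses determines $\zeta$.

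The difference of two solutions obeys \eqref{eq:err} with $u^Tv\le0$ and $|u|\le\ell|v|$ for some constant $\ell$. Since $p$ is linear in $(z,v)$, there is a constant $c$ with
\begin{align*}
\tfrac{d}{dt}(\zeta^TCv)&=\sum_{j\in\setS}\gamma_jC_jv_j^2+\zeta^T(u-p-\zeta)\\
&\le c(|v|^2+|z|^2)-\tfrac12|\zeta|^2 .
\end{align*}
Combine this with \eqref{eq:diss} for some $\rho\in(0,\rho^\star)$. For small $\mu>0$, the quadratic form $H+\mu\zeta^TCv$ is positive definite, and its derivative is bounded above by a negative definite form. Both stability claims follow.
\end{proof}

\begin{theorem}\label{thm:main}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] The inequality \eqref{eq:crit} holds.
\item[(b)] The controllers \eqref{eq:set}, \eqref{eq:fol} with the tuning \eqref{eq:tune} make the network OS-EIP for suitable $\delta_n$.
\item[(c)] Some regular controllers make the network OS-EIP.
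\item[(d)] Some fixed regular controllers yield a globally exponentially stable equilibrium for all admissible loads.
\item[(e)] For every choice of admissible loads, there are an initial state and control signals $v_{\mathrm V}(\cdot)$ for which $v$ is bounded, $v_{\mathrm s}\to v^\star$ and $i_{\mathrm f}\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:index} gives (a)$\Rightarrow$(b), and Proposition~\ref{prop:ges} gives (c)$\Rightarrow$(d). The implications (b)$\Rightarrow$(c) and (d)$\Rightarrow$(e) are immediate.

Suppose that (a) fails. By (F1), there are $\mu\ge0$ and a non-zero $x\ge0$ with $(\Lap_{\mathrm f}-Y_{\mathrm f}+\mu I)x=0$. If $x_k=0$, row $k$ forces $x$ to vanish at all neighbours of $k$ in $\setF$. The support of $x$ is thus a union of components of the subgraph on $\setF$. By connectivity it contains a neighbour of a setting bus, so $-x^T\Lap_{\mathrm{fs}}v^\star>0$.

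Choose the admissible loads $i_{\mathrm L,n}=(\mu-Y_n)v_n$ and let
\[
\chi=x^T\big(Cv+E\diag(T_l)\,i_{\mathrm t}\big)_{\mathrm f}.
\]
Whatever the control signals are, \eqref{eq:model} and \eqref{eq:load} give
\[
\dot\chi=x^T\big(i-i_{\mathrm L}(v)-\Lap v\big)_{\mathrm f}=x^Ti_{\mathrm f}-x^T\Lap_{\mathrm{fs}}v_{\mathrm s}.
\]
Under (e), the right side has a positive limit, so $\chi\to\infty$. But a bounded $v$ makes $i_{\mathrm t}$, and hence $\chi$, bounded. Thus (e) fails.
\end{proof}

Statement (e) allows any control law, including a centralised one that knows the loads. No change of controller can therefore relax \eqref{eq:crit} for this class of loads.

\begin{remark}
These results contain \cite[Thm.~11]{Malan} for arbitrary gains. If every cluster satisfies the LMI of \cite[Thm.~9]{Malan}, its matrix $\Gamma(\omega)$ is positive definite by Lemma~\ref{lem:freq}. The lines between clusters add a positive semidefinite term, so the whole network is OS-EIP. Proposition~\ref{prop:ges} then gives global exponential stability without \cite[Assumption~1]{Malan}.
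\end{remark}

For consuming ZIP loads, the test \eqref{eq:crit} can usually be skipped. The half-voltage threshold below is familiar from DC power flow (see, e.g., \cite{Belk}).

\begin{corollary}\label{cor:zip}
Consider ZIP loads with $Z_n^{-1},I_n,P_n\ge0$, let $Y_n=P_n/\vc^2$, and let all $v_j^\star<2\vc$. Suppose that these loads admit a steady state with $\hat v_{\mathrm s}=v^\star$, $\hat i_{\mathrm f}=0$ and $\hat v\ge\vc\one$. Then \eqref{eq:crit} holds, and the tuning \eqref{eq:tune} makes the network OS-EIP whenever
\[
\delta_n>\frac{P_n}{\vc^2}\ \ \forall n,\qquad \delta_j>\frac{\hat i_j}{2\vc-v_j^\star}\ \ \forall j\in\setS .
\]
\end{corollary}
\begin{proof}
In steady state, $\Lap\hat v=\hat i-i_{\mathrm L}(\hat v)$. This is non-positive on $\setF$, so the maximum principle gives $\hat v_n\le\max_jv_j^\star$. Hence $x=2\vc\one-\hat v$ is positive. Moreover,
\[
i_{\mathrm L,n}(\hat v_n)-Y_nx_n\ge\frac{P_n(\hat v_n-\vc)^2}{\hat v_n\vc^2}\ge0 .
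\]
Since $\Lap x=i_{\mathrm L}(\hat v)-\hat i$, we obtain $(\Gamma_0x)_k\ge0$ on $\setF$ and $(\Gamma_0x)_j\ge\delta_jx_j-\hat i_j>0$ on $\setS$. By (F1), $\Gamma_0\succ0$, which contains \eqref{eq:crit}. Now apply \eqref{eq:index}.
\end{proof}

The usual choice of $\vc$, namely 70\% of the setpoint, is covered. The gains then require only local ratings and the bound $T$. The factor two is sharp. If $v^\star\ge2\vc$, a single line of conductance $g$ feeding the power $gv^{\star2}/4$ has the steady state $v^\star/2\ge\vc$, although $Y\ge g$.

Finally, passivity is not merely a convenient certificate once dynamic devices may be plugged in. The following is a version of a classical property of reciprocal networks \cite{Youla}.

\begin{proposition}\label{prop:rlc}
If regular controllers give $\rho^\star<0$, then closing the port with a suitable passive series RLC branch at each bus produces a sustained oscillation.
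\end{proposition}
\begin{proof}
Choose $0<\omega<\infty$ with $\nu=\lambda_{\min}(\Gamma(\omega))<0$, and let $x>0$ be its eigenvector from (F1). Let $\mathcal Y$ be the port admittance at $\im\omega$, whose real part is $\Gamma(\omega)$. Each number $-(\mathcal Yx)_n/x_n$ has real part $-\nu>0$, so it is the admittance at $\im\omega$ of some series RLC branch. With these branches attached, there is a solution with $\tilde v=x\cos\omega t$.
\end{proof}

\section{Least Storage for Passivation}\label{sec:storage}

We now turn to Objective~\ref{obj:2}, first for linear and then for arbitrary controllers. The following assumption holds throughout this section and the Appendix.

\begin{assumption}
The criterion \eqref{eq:crit} holds, $Y_{\mathrm f}\succeq0$, and $Y_{\mathrm f}\ne0$.
\end{assumption}

The damping that the lines fail to provide at frequency $\omega$ is described by $W(\omega)=Y_{\mathrm f}-\Lap_{\mathrm f}(\omega)$. Define
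\begin{equation}\label{eq:Phi}
\phi(\omega)=\max_{0\le x\le\one}x^TW(\omega)x,\qquad
\Phi=\frac2\pi\int_0^\infty\frac{\phi(\omega)}{\omega^2}\,d\omega .
\end{equation}
The function $\phi$ is continuous and non-decreasing. It vanishes near zero and tends to $\sum_{k\in\setF}Y_k$. Hence $0<\Phi<\infty$, and $\Phi$ has the unit of a capacitance.

With $h=1/\omega$ we have $\Phi=\frac2\pi\int_0^\infty\phi(1/h)\,dh$. The line weights $g_lh^2/(h^2+T_l^2)$ are concave in $h^2$. Therefore $W(1/h)$ is a convex function of $h^2$ in the order $\preceq$.

\subsection{Allocation of Damping}
The first part of the next lemma is an instance of the exactness of semidefinite relaxations with non-negative off-diagonal data \cite{Kim}. We also need the bound on the minimiser, so we give a proof.

\begin{lemma}\label{lem:alloc}
\begin{enumerate}
\item[(a)] For $\omega\in[0,\infty]$,
\[
\phi(\omega)=\min\{\one^Td:\ d\ge0,\ \diag(d)\succeq W(\omega)\},
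\]
and some minimiser has $d_k\le Y_k$ for all $k$.
\item[(b)] For every $\epsilon>0$ there is a continuous function $d$ on $[0,\infty)$, with compact support and $0\le d_k\le Y_k$, such that $\diag(d(h))\succeq W(1/h)$ and $\frac2\pi\int_0^\infty\one^Td(h)\,dh\le\Phi+\epsilon$.
\item[(c)] If regular following controllers satisfy
\begin{equation}\label{eq:cover}
\diag\big(\re K_k(\im\omega)\big)\succ W(\omega)\quad\forall\omega\in[0,\infty],
\end{equation}
then setting controllers with $K_j=\delta_j$ large enough make the network OS-EIP. Conversely, OS-EIP with regular controllers implies \eqref{eq:cover}.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Every feasible $d$ satisfies $x^TWx\le\sum_kd_kx_k^2\le\one^Td$ for $0\le x\le\one$. For the reverse inequality, treat each irreducible block of $W$ separately. Its off-diagonal entries are non-negative. If the maximum on the block is zero, the block is negative semidefinite by (F1), and we take $d=0$.

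Otherwise, let $x\ne0$ be a maximiser. Then $(Wx)_k\le0$ where $x_k<1$, and $(Wx)_k\ge0$ where $x_k>0$. A zero entry of $x$ adjacent to a positive one would have $(Wx)_k>0$, so $x>0$. Put $d=Wx\ge0$. Since $d_k=0$ unless $x_k=1$, we have $(\diag(d)-W)x=0$ and $\one^Td=x^TWx$. By (F1), $d$ is feasible. Finally, $x_k=1$ implies $(\Lap_{\mathrm f}(\omega)x)_k\ge0$, and hence $d_k\le Y_k$.

(b) Take a grid $0=h_0<\dots<h_m$ with $W(1/h_m)\preceq0$. Interpolate the minimisers from (a) linearly in $h^2$, and set $d=0$ beyond $h_m$. Convexity in $h^2$ preserves feasibility between the grid points. The integral of $\one^Td$ is at most an upper Riemann sum of $\phi(1/h)$, so a fine grid suffices.

(c) Condition \eqref{eq:cover} says that the $\setF$-block of $\Gamma(\omega)$ is positive definite. By compactness of $[0,\infty]$, its Schur complement is then positive definite at all frequencies once the $\delta_j$ are large. Both claims follow from Lemma~\ref{lem:freq}.
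\end{proof}

\subsection{Linear Controllers}
After a unit voltage step, a regular follower absorbs the total charge $c_k=K_k'(0)$. We call $c_k$ its \emph{virtual capacitance}. Under a ripple of amplitude $a$ and frequency $\omega$, its converter delivers the mean power
\[
\tfrac12a^2\big(R_k|K_k(\im\omega)|^2-\re K_k(\im\omega)\big).
\]
The condition $i_k\to0$ under constant loads does not prevent this power from draining the storage. Following \cite{Ligeikis}, we call the follower \emph{self-powered} if this power is never positive. We call it a \emph{passive damper} if $\re K_k(\im\omega)\ge0$ for all $\omega$, which is the same condition with the filter loss neglected.

\begin{theorem}\label{thm:linear}
Consider all regular controllers that make the network OS-EIP, and let $r=\max_{k\in\setF}R_kY_k$.
\begin{enumerate}
\item[(a)] Among those whose followers are passive dampers,
\[
\inf\sum_{k\in\setF}c_k=\Phi .
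\]
\item[(b)] Some have only self-powered followers if and only if $r<1$. Among these,
\[
\Phi\le\inf\sum_{k\in\setF}c_k\le\frac{\Phi}{1-r}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) By Lemma~\ref{lem:alloc}(a) and (c), passive dampers satisfy $\sum_k\re K_k(\im\omega)\ge\phi(\omega)$. Then \eqref{eq:bode} gives $\sum_kc_k\ge\Phi$.

For the upper bound, take $d$ from Lemma~\ref{lem:alloc}(b) and write $y=\omega^2/(1+\omega^2)$. The function $d_k(1/\omega)/y$ vanishes near $y=0$ and is continuous on $0\le y\le1$. By the Weierstrass theorem there is a polynomial $p_k$ with
\begin{equation}\label{eq:approx}
d_k(1/\omega)+\epsilon y\le y\,p_k(y)\le d_k(1/\omega)+2\epsilon y .
\end{equation}
Substituting $y=-s^2/(1-s^2)$ into $y\,p_k(y)$ gives an even proper rational function with poles only at $\pm1$. By partial fractions it equals $\frac12(K_k^0(s)+K_k^0(-s))$, where $K_k^0$ is proper and has poles only at $-1$. Thus $\re K_k^0(\im\omega)=y\,p_k(y)\ge0$ and $K_k^0(0)=0$.

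These dampers satisfy \eqref{eq:cover}, by \eqref{eq:approx} for $\omega>0$ and by \eqref{eq:crit} for $\omega=0$. By \eqref{eq:bode} and \eqref{eq:approx}, their total capacitance is at most $\Phi+\epsilon+2\epsilon|\setF|$.

(b) At $\omega=\infty$, \eqref{eq:cover} gives $\delta_k>Y_k\ge0$, and a self-powered follower has $R_k\delta_k^2\le\delta_k$. Hence $r<1$ is necessary. The lower bound follows from (a).

Now let $r<1$ and define
\[
K_k=\frac{K_k^0}{1-r+R_kK_k^0}.
\]
Since $\re K_k^0\ge0$ in the closed right half-plane, including infinity, $K_k$ is proper and stable. Also $K_k(0)=0$, and the capacitance is that of $K_k^0$ divided by $1-r$. On the imaginary axis, put $G=\re K_k^0$ and $w=1-r+R_kK_k^0$. Then
\[
\re K_k-R_k|K_k|^2=(1-r)G/|w|^2\ge0,
\]
so the follower is self-powered. From $R_kK_k=1-(1-r)/w$ and $\re(1/w)\le1/\re w$ we obtain, for $\omega>0$,
\[
\re K_k\ge\frac{G}{1-r+R_kG}>\frac{d_k}{1-r+R_kd_k}\ge d_k .
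\]
Here $d_k=d_k(1/\omega)$, and we used $G>d_k$ and $R_kd_k\le r$. Hence \eqref{eq:cover} holds.
\end{proof}

The simple followers \eqref{eq:tuned} have $c_k=\delta_kT$, and they are self-powered if $\delta_k\le1/R_k$. Approaching the infimum may instead require dampers of high order and large setting gains.

\subsection{Arbitrary Controllers}
It remains to ask whether a different kind of controller could do with much less. Consider any causal control law, which may be nonlinear, time-varying or centralised, and a closed-loop equilibrium with $\hat i_{\mathrm f}=0$. We call the law \emph{well-posed} if every smooth bounded $\tilde v$ with $\tilde v(0)=0$ is the response, from this equilibrium, to some port input. Since $u$ acts directly on every capacitor, this only asks that the controller and filter equations driven by $v$ be solvable for all time. We call the law \emph{passivating} if $\int_0^t\tilde u^T\tilde v\,dt'\ge0$ along these responses for all $t$. This is weaker than OS-EIP.

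Fix $a>0$. The \emph{charge swing} $Q_k$ of follower $k$ is the supremum of $|\int_{t_1}^{t_2}i_k\,dt|$ over all $0\le t_1\le t_2$ and all such responses with $|\tilde v_n|\le a$ at every bus. Put
\[
C_Q=\frac1{2a}\sum_{k\in\setF}Q_k .
\]
For ideal capacitors, $C_Q$ is the total capacitance. Charge absorbed counts in the same way as charge delivered.

\begin{theorem}\label{thm:any}
Every well-posed passivating control law has
\begin{equation}\label{eq:lower}
C_Q\ge\frac{\Phi}{9+\ln(T_{\max}/T_{\min})}.
\end{equation}
Conversely, there are regular controllers, whose followers emulate finitely many parallel RC branches, that make the network OS-EIP with $C_Q\le\frac73\Phi$ for every $a$.
\end{theorem}

The proof is given in the Appendix. If all lines have the same time constant, it shows that decentralised linear dampers are within a factor $21$ of any controller, on every network. We close with a bound on $\Phi$ that needs only one eigenvalue.

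\begin{proposition}\label{prop:closed}
Let $\lambda=\lambda_{\max}(\Lap_{\mathrm f}^{-1}Y_{\mathrm f})\in(0,1)$. Then $\Phi\le\sigma(\lambda)\,T_{\max}\sum_{k\in\setF}Y_k$, where
\[
\sigma(\lambda)=\frac{2}{\pi\lambda}\Big(\arcsin\sqrt\lambda-\sqrt{\lambda(1-\lambda)}\Big)
\]
increases from $0$ to $1$. Equality holds for a star whose centre is the only setting bus and whose line to follower $k$ has conductance $Y_k/\lambda>0$ and time constant $T_{\max}$. On this star, every well-posed passivating control law has $Q_k/(2a)\ge(1-o(1))\,T_{\max}Y_k$ as $\lambda\to1$.
\end{proposition}
\begin{proof}
With $y=\omega T_{\max}$ we have $\Lap_{\mathrm f}(\omega)\succeq Y_{\mathrm f}/(\lambda(1+y^2))$. Hence
\[
\phi(\omega)\le\max\Big\{0,\,1-\frac1{\lambda(1+y^2)}\Big\}\sum_{k\in\setF}Y_k ,
\]
with equality for the star. The right side increases with $\lambda$, and integrating it gives $\sigma$.

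For the last claim, apply inequality \eqref{eq:test} of the Appendix with $x$ the $k$th unit vector, and let $\varphi$ tend in $L^2$ to a square wave. Its coefficients are $4/(\pi m)$ for odd $m$, so
\[
\frac{Q_k}{2a}\ge\frac2\pi\sum_{m\text{ odd}}2\omega\,\frac{W_{kk}(m\omega)}{(m\omega)^2}.
\]
The right side does not depend on the control law. As $\lambda\to1$, $W_{kk}(\omega)$ tends uniformly to $Y_ky^2/(1+y^2)$. Letting $\omega\to0$ afterwards, the Riemann sum tends to $T_{\max}Y_k$.
\end{proof}

The followers \eqref{eq:tuned} have $Q_k/(2a)\le\delta_kT$, and $\delta_k$ may be arbitrarily close to $Y_k$. Their storage thus cannot be reduced by any design that must work on all networks satisfying \eqref{eq:crit} and $T_l\le T$. Lightly loaded networks need less, since $\sigma(\lambda)\sim4\sqrt\lambda/(3\pi)$ as $\lambda\to0$.

\begin{remark}
The lower bounds concern passivation, which Proposition~\ref{prop:rlc} links to stability with unknown passive devices. If only local stability with fixed static loads is required, the physical capacitors may already suffice \cite{Belk}.
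\end{remark}

\section{Numerical Example}\label{sec:example}

We evaluate the formulas on the 21-bus network of \cite[Sec.~VI]{Malan}. It has 17 followers with $Y_k=3$\,S, $R_k=0.1\,\Omega$ and $L_k=1.8$\,mH. All lines have a resistance of $0.01\,\Omega$/km and $T_l=0.2$\,ms.

Deleting lines can only increase $\lambda$. We keep the paths 3--2--1, 3--4, 3--5, 8--7--6, 8--9--10, 8--11--12, 14--13, 14--15, 14--16, 21--18--17 and 21--20--19, each of which starts at a setting bus. For this forest, the largest row sum of $\Lap_{\mathrm f}^{-1}Y_{\mathrm f}$ occurs at bus 12. With the listed line lengths it equals $0.03\,(2\cdot4.44+1.65)<0.32$. Hence $\lambda<0.32$, and \eqref{eq:crit} holds with a margin of more than three.

The followers of \cite{Malan} use $\alpha=1$, $\beta=20$, $\tau=100$ and $\delta=100$. By \eqref{eq:adm}, their virtual capacitances total about $161$\,mF. They are not self-powered, because $R_k\delta=10>1$. The tuning \eqref{eq:tune} with $\delta_k=3.1$\,S and $T=0.2$\,ms is self-powered and uses about $10.5$\,mF. Since $\sigma(0.32)<0.27$, Proposition~\ref{prop:closed} gives $\Phi<2.8$\,mF. By Theorem~\ref{thm:linear} with $r=0.3$, self-powered followers with less than $4$\,mF in total suffice. These figures compare storage only. The gains in \cite{Malan} were chosen for their damping and settling time, which we have not assessed.

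\section{Conclusion}\label{sec:concl}

For the averaged model considered here, the inequality $\Lap_{\mathrm f}\succ Y_{\mathrm f}$ decides whether a partly powered DC microgrid can be passivated and globally stabilised for all admissible loads. The line inductances play no part in this decision, but they set the storage that passivation requires. This storage is $\Phi$ for passive linear dampers, and no well-posed passivating controller brings the charge swing below \eqref{eq:lower}. We do not know whether the logarithm in \eqref{eq:lower} is needed. The exact optimum with filter losses and the effect of converter saturation also remain open.

\appendix[Proof of Theorem~\ref{thm:any}]

The lower bound needs a lemma that combines tests at different frequencies without counting the same storage many times. It uses Topkis' monotonicity argument for supermodular functions \cite{Topkis}. Write $\|x\|_M^2=x^TMx$ and $\|x\|_Y^2=x^TY_{\mathrm f}x$.

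\begin{lemma}\label{lem:scales}
Let $M\succ0$ have non-positive off-diagonal entries, and let $J_h(x)=\|x\|_Y^2-h^2\|x\|_M^2$. Suppose that $q\ge0$ satisfies
\begin{equation}\label{eq:hyp}
hJ_h(x)\le q^Tx\qquad\forall h>0,\ 0\le x\le\one .
\end{equation}
Then $f(h)=\max_{0\le x\le\one}J_h(x)$ satisfies $\int_0^\infty f\,dh\le6.2\,\one^Tq$.
\end{lemma}
\begin{proof}
Let $\vee$ and $\wedge$ denote the entrywise maximum and minimum. The sign pattern of $M$ gives
\[
J_h(x\vee x')+J_h(x\wedge x')\ge J_h(x)+J_h(x').
\]
The compact set of maximisers of $J_h$ is therefore closed under $\vee$ and has a greatest element $x_h$. For $h<h'$, put $x=x_h$ and $x'=x_{h'}$. Since $\|x'\|_Y\ge\|x\wedge x'\|_Y$,
\begin{align*}
\frac{J_h(x\vee x')-J_h(x)}{h^2}&\ge\frac{J_h(x')-J_h(x\wedge x')}{h^2}\\
&\ge\frac{J_{h'}(x')-J_{h'}(x\wedge x')}{h'^2}\ge0 .
\end{align*}
So $x\vee x'$ maximises $J_h$, and $x_{h'}\le x_h$. Also, $x_h=0$ for large $h$.

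The function $f$ is Lipschitz with compact support. Wherever it is differentiable, $f'(h)=-2h\|x_h\|_M^2$. Integration by parts gives $\int f\,dh=2\int h^2\|x_h\|_M^2\,dh$. With $N=\int\|x_h\|_Y^2\,dh$, the definition of $f$ then yields
\[
\int_0^\infty h^2\|x_h\|_M^2\,dh=\frac N3,\qquad\int_0^\infty f\,dh=\frac{2N}3 .
\]

Let $y_h=x_h-x_{49h}$, so that $0\le y_h\le\one$. Telescoping gives $\int_0^\infty y_h\,dh/h\le(\ln49)\one$ entrywise. The triangle inequality in $L^2(dh)$ and a change of variable give
\begin{gather*}
\int_0^\infty\|y_h\|_Y^2\,dh\ge\Big(1-\frac17\Big)^2N,\\
\int_0^\infty h^2\|y_h\|_M^2\,dh\le\Big(1+\frac1{343}\Big)^2\frac N3 .
\end{gather*}
Apply \eqref{eq:hyp} at $6h/7$ to the vector $y_h$, divide by $h$, and integrate. This yields
\[
(\ln49)\,\one^Tq\ge\Big(\frac67\Big)^3\Big[1-\frac13\Big(\frac{344}{343}\Big)^2\Big]N\ge0.4185\,N .
\]
Hence $2N/3\le6.2\,\one^Tq$.
\end{proof}

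\begin{proof}[Proof of the lower bound]
We may assume that all $Q_k$ are finite, and we collect them in a vector $Q$. Let $\varphi(t)=\sum_{m\ge1}\varphi_m\sin m\omega t$ be smooth, with values in $[0,1]$ and unimodal on $[0,\pi/\omega]$. For $0\le x\le\one$, impose $\tilde v_{\mathrm s}=0$ and $\tilde v_{\mathrm f}=ax\varphi(t)$. By \eqref{eq:model},
\[
\tilde u^T\tilde v=\tfrac12\tfrac{d}{dt}(\tilde v^TC\tilde v)-\tilde v^TY\tilde v-\tilde v^TE\tilde i_{\mathrm t}-\tilde v_{\mathrm f}^Ti_{\mathrm f}.
\]
The first three terms do not depend on the control law. Their long-run mean is $-\frac{a^2}2\sum_m\varphi_m^2\,x^TW(m\omega)x$.

On each half-period, $\tilde v_k$ has constant sign and the sets $\{|\tilde v_k|>\eta\}$ are intervals. Integrating over the levels $0<\eta<ax_k$ gives $|\int\tilde v_ki_k\,dt|\le ax_kQ_k$ on that half-period. Passivity therefore implies
\begin{equation}\label{eq:test}
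\sum_{m\ge1}\varphi_m^2\,x^TW(m\omega)x\le\omega\,q^Tx,\qquad q:=\frac{2Q}{\pi a}.
\end{equation}
Put $\bar q=\one^Tq=4C_Q/\pi$. For $\varphi=\sin\omega t$, \eqref{eq:test} reads
\begin{equation}\label{eq:sine}
x^TW(\omega)x\le\omega\,q^Tx,\qquad\text{so that}\qquad\phi(\omega)\le\omega\bar q .
\end{equation}
We split $\int\phi(\omega)\omega^{-2}d\omega$ into three ranges.

\emph{Low frequencies.} Let $y=\omega T_{\max}\le1$ and $\vartheta=2y^2/(1+y^2)\le1$. For $0<b\le1$ we have $y^2(1+b)/(1+y^2b)\le\vartheta$, which is equivalent to
\[
\frac1{1+y^2b}\ge1-\vartheta+\frac{\vartheta}{1+b}.
\]
Taking $b=T_l^2/T_{\max}^2$ for each line gives
\[
W(\omega)\preceq(1-\vartheta)W(0)+\vartheta W(1/T_{\max}).
\]
Since $W(0)\prec0$, it follows from \eqref{eq:sine} that $\phi(\omega)\le\vartheta\bar q/T_{\max}$. This range contributes at most $\bar q\int_0^12\,dy/(1+y^2)=\pi\bar q/2$.

\emph{Middle frequencies.} By \eqref{eq:sine}, the range $1/T_{\max}\le\omega\le1/T_{\min}$ contributes at most $\bar q\ln(T_{\max}/T_{\min})$.

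\emph{High frequencies.} Let $M\succ0$ be the $\setF$-block of the Laplacian with weights $g_l/T_l^2$. For all $h>0$ we have $\Lap_{\mathrm f}(1/h)\preceq h^2M$, so \eqref{eq:sine} implies \eqref{eq:hyp}. For $h\le T_{\min}$ we have $\Lap_{\mathrm f}(1/h)\succeq h^2M/2$, so $\phi(1/h)\le f(h/\sqrt2)$. By Lemma~\ref{lem:scales}, the range $\omega\ge1/T_{\min}$ contributes at most $6.2\sqrt2\,\bar q$.

Adding the three parts gives
\[
\Phi\le\frac8{\pi^2}\Big(\frac\pi2+6.2\sqrt2+\ln\frac{T_{\max}}{T_{\min}}\Big)C_Q .
\]
Since $8/\pi^2<0.82$ and $\pi/2+6.2\sqrt2<10.4$, this implies \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of the upper bound]
An RC branch with conductance $G$ and time constant $t$ has admittance $Gts/(1+ts)$ and capacitance $Gt$. Its real part at $\omega=1/h$ is $Gt^2/(t^2+h^2)$. Its capacitor voltage is a first-order low-pass of $v_k$, so it stays within $a$ of $\hat v_k$. For parallel branches, $Q_k/(2a)$ is therefore at most the total capacitance.

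Take $d$ from Lemma~\ref{lem:alloc}(b). Let $b^2=(\mathrm e^2-3)/2$ and, for $h>0$,
\[
w_h(t)=\frac{b^2t}{b^2t^2+h^2},\qquad t_h=\frac{h}{b}\sqrt{\mathrm e^2-1}.
\]
Direct integration gives $\int_0^{t_h}w_h\,dt=1$ and $\int_0^{t_h}t^2w_h\,dt=t_h^2/2-h^2/b^2=h^2$. Since $W(1/t)$ is convex in $t^2$, Jensen's inequality yields
\begin{equation}\label{eq:jensen}
\diag\Big(\int_0^{t_h}d\,w_h\,dt\Big)\succeq\int_0^{t_h}W(1/t)\,w_h\,dt\succeq W(1/h).
\end{equation}

Let $\eta_m=\epsilon(1+\epsilon)^m$. For $m\ge1$, give follower $k$ a branch with time constant $b\eta_m$ and conductance $\int_{\eta_{m-1}}^{\eta_m}d_k(t)\,dt/t$. Only finitely many of these conductances are non-zero. The real parts of the branches sum to at least $\int_\epsilon^\infty d_kw_h\,dt$, and their capacitances sum to at most $b(1+\epsilon)\int_0^\infty d_k\,dt$.

Add one more branch, with time constant $b\epsilon$ and a fixed conductance $G_0>2Y_k$. With $y=b^2\epsilon^2/h^2$, its real part is
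\[
\frac{G_0y}{1+y}>Y_k\min\{1,y\}\ge\int_0^{\min\{\epsilon,t_h\}}d_kw_h\,dt ,
\]
because $d_k\le Y_k$, $\int_0^{t_h}w_h\,dt=1$ and $\int_0^\epsilon w_h\,dt=\frac12\ln(1+y)\le y$.

Together with \eqref{eq:jensen}, this proves \eqref{eq:cover} for $0<\omega<\infty$. At $\omega=\infty$, \eqref{eq:cover} follows from $G_0>Y_k$, and at $\omega=0$ from \eqref{eq:crit}. By Lemma~\ref{lem:alloc}(c), suitable setting controllers make the network OS-EIP. As $\epsilon\to0$, our bound on the total capacitance tends to $\frac\pi2b\,\Phi$, and $\frac\pi2b<2.33<\frac73$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Malan} A.~J. Malan, J.~Ferguson, M.~Cucuzzella, J.~M.~A. Scherpen, and S.~Hohmann, ``Passivation of clustered DC microgrids with non-monotone loads,'' arXiv:2404.19520, 2024.
\bibitem{Nahata} P.~Nahata, R.~Soloperto, M.~Tucci, A.~Martinelli, and G.~Ferrari-Trecate, ``A passivity-based approach to voltage stabilization in DC microgrids with ZIP loads,'' \emph{Automatica}, vol.~113, 2020.
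\bibitem{Cucuzzella} M.~Cucuzzella, K.~C. Kosaraju, and J.~M.~A. Scherpen, ``Voltage control of DC networks: Robustness for unknown ZIP-loads,'' arXiv:1907.09973, 2019.
\bibitem{Belk} J.~A. Belk, W.~Inam, D.~J. Perreault, and K.~Turitsyn, ``Stability and control of ad hoc DC microgrids,'' arXiv:1603.05289, 2016.
\bibitem{Cavanagh} K.~Cavanagh, P.~Vorobev, and K.~Turitsyn, ``Stability of DC networks with generic load models,'' arXiv:1803.01918, 2018.
\bibitem{Laib} K.~Laib, J.~Watson, Y.~Ojo, and I.~Lestas, ``Decentralized stability conditions for DC microgrids: Beyond passivity approaches,'' arXiv:2109.02708, 2021.
\bibitem{Sun} Z.~Sun, S.~Jiang, X.~Peng, X.~He, and H.~Geng, ``Passivity-based decentralized stability criterion and active-damping design for DC microgrids,'' arXiv:2611.30503, 2026.
\bibitem{Erickson} R.~W. Erickson and D.~Maksimovi\'c, \emph{Fundamentals of Power Electronics}, 2nd~ed. Kluwer, 2001, ch.~10.
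\bibitem{Zhang} R.~Y. Zhang, A.-T. Avestruz, J.~K. White, and S.~B. Leeb, ``Design of resonance damping via control synthesis,'' in \emph{Proc. IEEE COMPEL}, 2015.
\bibitem{Mayo} J.~Mayo-Maldonado and P.~Rapisarda, ``A systematic approach to constant power load stabilization by passive damping,'' in \emph{Proc. 54th IEEE Conf. Decis. Control}, 2015.
\bibitem{Ligeikis} C.~H. Ligeikis and J.~T. Scruggs, ``On the feasibility of self-powered linear feedback control,'' arXiv:2212.05676, 2022.
\bibitem{Rantzer} A.~Rantzer, ``On the Kalman--Yakubovich--Popov lemma,'' \emph{Syst. Control Lett.}, vol.~28, pp.~7--10, 1996.
\bibitem{Bode} H.~W. Bode, \emph{Network Analysis and Feedback Amplifier Design}. Van Nostrand, 1945.
\bibitem{Youla} D.~C. Youla, ``A stability characterization of the reciprocal linear passive $N$ port,'' \emph{Proc. IRE}, vol.~47, 1959.
\bibitem{Kim} S.~Kim and M.~Kojima, ``Exact solutions of some nonconvex quadratic optimization problems via SDP and SOCP relaxations,'' \emph{Comput. Optim. Appl.}, vol.~26, pp.~143--154, 2003.
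\bibitem{Topkis} D.~M. Topkis, ``Minimizing a submodular function on a lattice,'' \emph{Oper. Res.}, vol.~26, pp.~305--321, 1978.
\end{thebibliography}

\end{document}
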